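# A Short Proof of the Representation Theorem for Sparseness-Enforcing Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the non-negative vectors with prescribed $L_1$ and $L_2$ norms, the one closest to a given point is obtained by soft-shrinkage and rescaling, provided that it is unique. This is the representation theorem of Thom, Rapp and Palm, which also gives the shrinkage offset in closed form. Existing proofs track alternating projections, analyze Lagrange multipliers, or combine duality with a study of a piecewise quadratic function. This paper gives a self-contained proof consisting of an exchange of two coordinates, the intermediate value theorem, a one-line inequality and a variance identity. Nothing is differentiated, and the existence of the representation is obtained without case distinctions. The argument also identifies the one degenerate configuration in which the published claims on the uniqueness and the value of the offset fail, and determines all offsets in that case.

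## 1 Introduction

Many methods for matrix factorization and dictionary learning keep their variables at a prescribed degree of sparseness. They do so by repeatedly replacing a vector with the nearest one of that degree. Although the admissible vectors form a non-convex set, this step is cheap because its result depends on just one unknown scalar. Our aim is to prove this fact as directly as possible.

### 1.1 Sparseness Constraints and Projections

Hoyer (2004) measures the sparseness of a nonzero vector $s\in\mathbb R^n$ by

$$\sigma(s):=\frac{\sqrt n-\|s\|_1/\|s\|_2}{\sqrt n-1}.$$

Once signs and scale are fixed, demanding a sparseness $\sigma^*\in(0,1)$ leads to the set

$$T:=\{s\in\mathbb R^n_{\ge0}\mid \|s\|_1=\lambda_1,\ \|s\|_2=\lambda_2\},\qquad 0<\lambda_2<\lambda_1<\sqrt n\,\lambda_2 .$$

These inequalities on the target norms are assumed throughout. A *projection* of $x\in\mathbb R^n$ onto $T$ is a point of $T$ at minimal Euclidean distance from $x$. For almost every $x$ there is only one (Theis et al. 2005).

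### 1.2 Contributions of this Paper and Related Work

Potluru et al. (2013) derived the soft-shrinkage form of the projection with Lagrange multipliers, and Thom and Palm (2013b) worked out this derivation in detail. The representation theorem is Theorem 1 of Thom et al. (2015), who gave two proofs. The first establishes invariants of an alternating projection method by induction, and rests on a series of lemmas from Thom and Palm (2013a). The second verifies a constraint qualification, applies the multiplier rule, excludes a degenerate multiplier and selects one root of a quadratic equation.

The closest later work is that of Liu et al. (2019), whose Theorem 4.3 describes the projection for every input. They distinguish three cases according to the multiplicity of the largest entry of $x$. Their proof analyzes the convexity and monotonicity of a piecewise quadratic function (Lemma 3.2, Propositions 3.3 and 3.4) and relates its zeros to stationary points of a Lagrangian dual (Lemma 4.1). Ohib et al. (2022) treat groups of vectors by duality, and prove the uniqueness of the offset by differentiation.

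The contribution of this paper is a shorter proof, not a new description of the projection. It rests on two observations. First, uniqueness of the projection directly supplies the sign condition needed for the intermediate value theorem. Second, comparing two variances gives the uniqueness of the offset and its formula at once, so no monotonicity analysis is needed.

Several ingredients come from earlier work:

- The auxiliary function is that of Thom et al. (2015). The dependence of its range on the multiplicity of the maximum appears in Gloaguen et al. (2017) and Guillemot et al. (2019).
- Exchanging coordinates is the standard argument for order preservation, and the invariance of the projection under shifts and positive scalings is known (Thom and Palm 2013a, Lemma 9 and Corollary 19).
- Constructing a candidate and then certifying it is also the strategy of Liu et al. (2019). Our inequality is such a certificate, written without a dual problem. It reflects the fact that a projection onto the intersection of a convex cone and a centered sphere is found by projecting onto the cone and rescaling (Bauschke et al. 2018).

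None of these results is assumed in our proof.

Section 2 presents the theorem and explains the argument, and Sect. 3 concludes. The formal statement and the complete proof are in the appendix.

## 2 Sparseness-Enforcing Projections

Let $e\in\mathbb R^n$ be the vector of ones. For a given $x\in\mathbb R^n$, let $x_{\max}$ be its largest entry and $m$ the number of coordinates with that value. We write

$$q(\alpha):=\max(x-\alpha e,\ 0)$$

for entry-wise soft-shrinkage. This vector is nonzero exactly when $\alpha<x_{\max}$. We call such an $\alpha$ an *offset* of a point $p$ if

$$p=\beta\, q(\alpha),\qquad\text{where }\beta:=\lambda_2/\|q(\alpha)\|_2 .$$

### 2.1 Representation of the Projection

**Representation Theorem.** *If $x$ has a unique projection $p$ onto $T$, then $p$ has an offset. Unless $\lambda_1/\lambda_2=\sqrt m$, this offset is unique, and it is an explicit function of the entries of $x$ on the support of $p$.*

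Thom et al. (2015) state this for $x\in\mathbb R^n_{\ge0}\setminus T$ and without the exception. The restriction on $x$ is unnecessary, but the exception cannot be removed.

To see this, take $x=(1,1,0)^T$, $\lambda_1=\sqrt2$ and $\lambda_2=1$, so that $x\notin T$. Every $s\in T$ satisfies $\|x-s\|_2^2=3-2\sqrt2+2s_3$. The only point of $T$ with $s_3=0$ is $p=x/\sqrt2$, which is therefore the unique projection. Yet every $\alpha\in[0,1)$ is an offset of $p$. This input is Example 2 of Liu et al. (2019), who used it against a related claim on the uniqueness of a root.

The original proof tries to rule out projections that are constant on their support by constructing a second, equally close point. The constructed point, however, coincides with $p$. We prove the published statement in every case in which it is true, and describe all offsets in the remaining case.

### 2.2 From the Auxiliary Function to the Projection

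The rescaled vector $\beta q(\alpha)$ belongs to $T$ exactly when $\alpha$ is a zero of

$$\Psi\colon(-\infty,x_{\max})\to\mathbb R,\qquad \alpha\mapsto\frac{\|q(\alpha)\|_1}{\|q(\alpha)\|_2}-\frac{\lambda_1}{\lambda_2}.$$

Any zero yields the projection, for the following reason. The vector $\beta q(\alpha)$ is the point nearest to $y:=\beta(x-\alpha e)$ in the whole non-negative orthant. If it lies in $T$, it is also the point nearest to $y$ in $T$. But $x$ and $y$ have the same nearest points in $T$, because the coordinate sum and the Euclidean norm are constant there.

The ratio of norms in $\Psi$ runs from $\sqrt n$ to $\sqrt m$, so a zero exists as soon as $\sqrt m\le\lambda_1/\lambda_2$. This inequality can be read off from $p$ itself, since a unique projection must attain its maximum wherever $x$ does.

Finally, $p$ is an affine image of $x$ on the support of $p$. The slope is the ratio of the two standard deviations, and the means then determine the offset. This explains the square root in the closed form and leaves no sign to be chosen.

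## 3 Conclusions

The representation theorem follows from elementary algebra and one application of the intermediate value theorem. Compared with the proofs of Thom et al. (2015), the argument needs neither alternating projections nor the multiplier rule. Compared with that of Liu et al. (2019), it needs no dual function, no analysis of the intervals between consecutive entries of $x$, and no separate solution of the problem for inputs with many tied maxima. It also yields the exact criterion for the projection to be unique, and the sign pattern of $\Psi$ on which bisection relies.

## Appendix: Technical Details and Proofs for Section 2

Let $M:=\{i\mid x_i=x_{\max}\}$, so that $m=|M|$. Let $x_{\text{2nd-max}}$ be the largest entry of $x$ below $x_{\max}$, or $-\infty$ if there is none. Since all points of $T$ have the same Euclidean norm,

$$\|x-s\|_2^2-\|x-r\|_2^2=2x^T(r-s)\qquad\text{for all }r,s\in T. \tag{1}$$

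### Representation Theorem

**Theorem 1.** *Suppose that $x\in\mathbb R^n$ has a unique projection $p$ onto $T$. Put $I:=\{i\mid p_i>0\}$, $d:=|I|$, and*

$$a:=d\sum_{i\in I}x_i^2-\Big(\sum_{i\in I}x_i\Big)^2,\qquad b:=d\lambda_2^2-\lambda_1^2 .$$

*(a) The inequality $m\lambda_2^2\le\lambda_1^2$ holds, and $p$ has an offset.*

*(b) If $m\lambda_2^2\ne\lambda_1^2$, then $a,b>0$ and the only offset of $p$ is*

$$\alpha^*=\frac1d\Big(\sum_{i\in I}x_i-\lambda_1\sqrt{\frac ab}\Big).$$

*(c) If $m\lambda_2^2=\lambda_1^2$, then $a=b=0$ and the offsets of $p$ form the interval $[x_{\text{2nd-max}},x_{\max})$.*

For non-negative $x$, the expression in (b) is exactly that of Thom et al. (2015). In case (c) it is undefined.

*Proof.* *Counting the maxima:* Let $p_j$ be a largest entry of $p$, and let $i\in M$. Exchanging the entries $i$ and $j$ of $p$ gives a point $s\in T$ with

$$x^T(s-p)=(x_i-x_j)(p_j-p_i)\ge0 .$$

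By (1), $s$ is a projection too, so $s=p$. Thus $p_i=p_j$ for all $i\in M$, which gives $mp_j\le\lambda_1$. Since $\lambda_2^2=\sum_k p_k^2\le p_j\lambda_1$, we obtain

$$m\lambda_2^2\le mp_j\lambda_1\le\lambda_1^2 . \tag{2}$$

*Existence:* The function $\Psi$ is continuous. As $\alpha\to-\infty$ we have $q(\alpha)/|\alpha|\to e$, so $\Psi(\alpha)\to\sqrt n-\lambda_1/\lambda_2>0$. For $x_{\text{2nd-max}}\le\alpha<x_{\max}$, the vector $q(\alpha)$ has exactly $m$ nonzero entries, all equal, so $\Psi(\alpha)=\sqrt m-\lambda_1/\lambda_2\le0$ by (2). Hence $\Psi$ has a zero.

Let $\alpha$ be any zero. Put $\beta:=\lambda_2/\|q(\alpha)\|_2$, $y:=\beta(x-\alpha e)$ and $r:=\max(y,0)=\beta q(\alpha)$, so that $r\in T$. For every $s\in T$ we have $e^T(r-s)=0$ and $y^Tr=r^Tr$, and also $y^Ts\le r^Ts$ because $y\le r$ and $s\ge0$. With (1) and $\|r\|_2=\|s\|_2$, this gives

$$\beta\big(\|x-s\|_2^2-\|x-r\|_2^2\big)=2y^T(r-s)\ \ge\ 2r^T(r-s)=\|r-s\|_2^2 . \tag{3}$$

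So $r$ is strictly closer to $x$ than any other point of $T$. Therefore $r=p$ and $\alpha$ is an offset of $p$, which proves (a).

*Uniqueness and closed form:* Let $\alpha$ be any offset of $p$, with scaling factor $\beta>0$. Then $I=\{i\mid x_i>\alpha\}\supseteq M$, and $p_i=\beta(x_i-\alpha)$ for $i\in I$. Summing these entries, and then their squared differences, yields

$$\lambda_1=\beta\Big(\sum_{i\in I}x_i-d\alpha\Big), \tag{4}$$

$$b=\frac12\sum_{i,k\in I}(p_i-p_k)^2=\frac{\beta^2}2\sum_{i,k\in I}(x_i-x_k)^2=\beta^2a . \tag{5}$$

If $a=0$, then $b=0$ and $x$ is constant on $I$. This forces $I=M$ and hence $m\lambda_2^2=\lambda_1^2$. In case (b), equation (5) therefore gives $a,b>0$ and $1/\beta=\sqrt{a/b}$, and (4) becomes $\alpha=\alpha^*$. As $\alpha^*$ does not depend on the offset chosen, (b) follows.

*The exceptional case:* If $m\lambda_2^2=\lambda_1^2$, then $m<n$ and $\Psi$ vanishes on $[x_{\text{2nd-max}},x_{\max})$. Every number in this interval is then an offset by the existence step. Hence $I=M$ and $a=b=0$. Conversely, any offset $\alpha$ satisfies $\{i\mid x_i>\alpha\}=I=M$, so it lies in the interval. ∎

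### Properties of the Auxiliary Function

The facts needed to locate the offset by bisection are now by-products. They were previously obtained by differentiation (Thom et al. 2015; Liu et al. 2019).

**Corollary 2.** *Let $x\in\mathbb R^n$.*

*(a) The projection of $x$ onto $T$ is unique if and only if $m\lambda_2^2\le\lambda_1^2$. Its offsets are then exactly the zeros of $\Psi$.*

*(b) If $m\lambda_2^2<\lambda_1^2$, then $\Psi$ is positive on $(-\infty,\alpha^*)$ and negative on $(\alpha^*,x_{\max})$.*

*Proof.* (a) The condition is necessary by Theorem 1(a). Conversely, the existence step uses only (2) to produce a zero of $\Psi$, and (3) shows that every zero yields the unique nearest point. Every offset is a zero because the projection lies in $T$.

(b) By (a) and Theorem 1(b), $\alpha^*$ is the only zero of the continuous function $\Psi$. The sign of $\Psi$ is thus constant on either side of $\alpha^*$. It agrees with that of the limit $\sqrt n-\lambda_1/\lambda_2>0$ on the left, and with that of $\sqrt m-\lambda_1/\lambda_2<0$ on the right. ∎
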